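\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OT}{\mathsf{OT}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\step}[1]{\par\vspace{.4em}\noindent\emph{#1}}

\begin{document}

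\title{\vspace{-2em}A Square-Root Law for the Convergence Rate of Regularized Multi-Marginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a smooth cost and $N$ marginals with bounded densities on $[0,1]^d$, entropic regularization changes the optimal transport value by at most $\frac{(N-1)d}{2}\eps\log(1/\eps)$ to leading order. For special costs, the true coefficient is as small as $d/2$. We determine how far a generic cost can fall below the bound. For an open and dense set of smooth costs, the loss is at most $d\sqrt N$, whatever the marginals. A loss of this order occurs for every cost in a nonempty open set, even though the optimal plan is unique and given by a Lipschitz map. For generic quadratic costs, we find the exact worst-case coefficient and the exact maximal dimension of optimal plans.
\end{abstract}

\section{Introduction}

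This paper concerns the entropic multi-marginal transport problem
\[
  \OT_\eps:=\inf_{\pi\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\pi+\eps\KL(\pi,\mu_1\otimes\cdots\otimes\mu_N)
\]
for a smooth cost $c$ and marginals $\mu_i$ with bounded densities on $[0,1]^d$. Its distance to the unregularized value $\OT$ is measured by the coefficients
\[
  \underline\beta:=\liminf_{\eps\to0}\frac{\OT_\eps-\OT}{\eps\log(1/\eps)},\qquad
  \overline\beta:=\limsup_{\eps\to0}\frac{\OT_\eps-\OT}{\eps\log(1/\eps)}.
\]

Eckstein and Nutz \cite[Theorem~3.8]{EN24} proved that $\overline\beta\le(N-1)d/2$ if an optimal plan can be quantized like a $d$-dimensional measure, for instance if it is given by a Lipschitz map. Nenna and Pegon \cite{NP} removed the condition on the plan. For two marginals, the bound is attained by all nondegenerate costs \cite{CPT}. For $N>2$, however, the corresponding nondegeneracy condition is not generic, as noted in \cite[Section~3.2]{EN24}. Without it, the coefficient can collapse: for $c(x)=|x_1+\dots+x_N|^2$ and suitable marginals, it equals $d/2$ for every~$N$ (Remark~\ref{rk:harmonic}). That cost is very special, and we ask how much can be lost by a typical one.

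The answer is that the loss is of order $d\sqrt N$. Informally, for $N\ge6$, Theorem~\ref{thm:main} states that
\begin{align*}
  \underline\beta&\ge\frac{(N-1)d}{2}-d\sqrt N&&\text{for generic costs and all marginals,}\\
  \overline\beta&\le\frac{(N-1)d}{2}-\frac{d\sqrt N}{144}&&\text{for an open set of costs and some marginals.}
\end{align*}
Thus the quantization bound is generically sharp to leading order in~$N$, and no genericity assumption on a smooth cost makes it exact. Among quadratic costs we obtain the exact answer. The generic worst case is $(Nd-m_0)/2$, where $m_0$ is the largest integer with $m_0(m_0+1)\le Nd(d+1)$, and $m_0$ is also the largest dimension of an optimal plan.

The first inequality comes from a count of parameters. Let $\hat c$ be the cost minus the Kantorovich potentials. Each direction in which the Hessian of $\hat c$ is positive contributes $1/2$ to the coefficient. The potentials only affect the diagonal blocks of that Hessian, which have $Nd(d+1)/2$ free entries, whereas a kernel of dimension $m$ imposes $m(m+1)/2$ equations. For a generic cost, the kernel therefore has dimension $O(d\sqrt N)$.

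The second inequality is the harder one. The same count shows that a kernel of this size can be arranged at each single point. But the third-order terms of the cost then tend to make $\hat c$ negative along the kernel, and for $d>1$ the required diagonal blocks need not be Hessians of any functions. We build the potentials scale by scale on Cantor sets of positive measure. At each scale, a small quadratic term dominates the third-order error. At the next scale, most of that term is replaced by a piecewise affine function, which flattens $\hat c$ on each piece while Jensen's inequality preserves its sign. In the limit, the optimal plan is a Lipschitz graph, yet mass can be spread unusually far at low cost in about $d\sqrt N$ further directions. In particular, the dimension of the optimal plan does not determine the rate, even for generic costs.

The closest earlier results are the following. Pass \cite{Pass} bounded the dimension of optimal plans by the signatures of certain quadratic forms built from the mixed derivatives of~$c$, and gave special costs with high-dimensional solutions. Nenna and Pegon \cite{NP} turned the same signatures into lower bounds for $\underline\beta$, extending the sublevel-set method of Carlier, Pegon and Tamanini \cite{CPT}. Their bound is optimal for costs of barycenter type, but it depends on the signs of the derivatives, and we are not aware of a previous generic estimate; see Remark~\ref{rk:signature} for a comparison. Finer expansions are known in the nondegenerate regime; see \cite{CGN} for two marginals with quadratic cost and \cite[Section~5.2]{NPPT} for $N$ marginals. The latter assumes that $\hat c$ is regular and that its Hessian has rank $(N-1)d$ on its zero set.

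Several of our tools come from elsewhere. For $d=1$, the parameter count is Ledermann's bound in factor analysis \cite{Ledermann}, whose generic form is due to Shapiro \cite{Shapiro}; it also underlies the rank bounds of semidefinite programming \cite{AHO,Pataki}. Prescribing non-integrable derivatives on a large Cantor set goes back to Alberti \cite{Alberti91}; see also Balogh \cite{Balogh}. To correct marginals, we use the shadows of \cite{EN22,EN24}.

Section~\ref{se:prelim} collects notation and tools. Section~\ref{se:main} states the square-root law and proves the lower bounds, and Section~\ref{se:sharp} constructs the matching examples. An algebraic lemma is proved in Appendix~\ref{se:appendix}.

\section{Preliminaries}\label{se:prelim}

\subsection{Setting and Notation}

Fix $N\ge2$ and $d\ge1$. Set $n:=Nd$ and $X:=([0,1]^d)^N\subset\R^n$, with points written as $x=(x_1,\dots,x_N)$. The space $C^\ell(X)$ consists of restrictions of $C^\ell$ functions on a neighborhood of $X$ and carries the topology of uniform convergence of the derivatives up to order~$\ell$.

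Given probabilities $\mu_i$ on $[0,1]^d$, we write $\Pi(\mu_1,\dots,\mu_N)$ for their couplings and $P$ for their product. The $f$-divergence is $D_f(\pi,P):=\int f(d\pi/dP)\,dP$ if $\pi\ll P$ and $+\infty$ otherwise. We set
\[
  \OT_{f,\eps}:=\inf_{\pi\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\pi+\eps D_f(\pi,P).
\]
The choice $f(x)=x\log x$ gives the relative entropy $\KL$ and the value $\OT_\eps$. We write $W_2$ for the 2-Wasserstein distance and $\Unif(A)$ for the uniform distribution on~$A$.

Let $c\in C^2(X)$. There exist Lipschitz and semiconcave Kantorovich potentials $u_i$ on $[0,1]^d$; see \cite[Section~2 and Lemma~3.5]{NP}. Thus
\begin{equation}\label{eq:gap}
  \hat c(x):=c(x)-\sum_{i=1}^Nu_i(x_i)\ge0\qquad\text{and}\qquad\int c\,d\pi-\OT=\int\hat c\,d\pi
\end{equation}
for all $x\in X$ and all couplings $\pi$. If the $\mu_i$ have bounded densities, then \cite[Theorem~3.7]{NP} yields
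\begin{equation}\label{eq:upper}
  \overline\beta\le(N-1)d/2.
\end{equation}

\subsection{Completions of the Hessian}

Let $\cS$ be the space of symmetric $n\times n$ matrices and $\cB\subset\cS$ the subspace of block-diagonal matrices $\Lambda=\diag(\Lambda_1,\dots,\Lambda_N)$ with $d\times d$ blocks. Two integers appear throughout:
\begin{align*}
  m_0&:=\max\{m\in\mathbb N:\ m(m+1)\le Nd(d+1)\},\\
  m_1&:=\max\{m\in\mathbb N:\ m(m+1)\le Nd(d+3)\}.
\end{align*}
They satisfy $m_0<n$ and
\begin{equation}\label{eq:sizes}
  d\lfloor\sqrt N\rfloor\le m_0\le m_1\le2d\sqrt N.
\end{equation}

\begin{definition}
A \emph{completion} of $A\in\cS$ is a positive semidefinite $H\in\cS$ with $A-H\in\cB$. A subspace $V\subset\R^n$ is \emph{saturated} if every quadratic form on $V$ is the restriction of $x\mapsto x^\top\Lambda x$ for some $\Lambda\in\cB$.
\end{definition}

A saturated kernel survives perturbations of the matrix.

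\begin{lemma}[Persistence]\label{le:persist}
Let $H_0$ be a completion of $A_0\in\cS$ with saturated kernel $V$. There is a smooth map $A\mapsto H(A)$ on a neighborhood of $A_0$ such that $H(A_0)=H_0$ and $H(A)$ is a completion of $A$. Its kernel has the same dimension as $V$ and depends smoothly on~$A$.
\end{lemma}

\begin{proof}
After a translation by an element of $\cB$, we may assume $A_0=H_0$. Write matrices in blocks according to $\R^n=V\oplus V^\perp$. For $M$ near $H_0$, the block $M_{22}$ is positive definite and $S(M):=M_{11}-M_{12}M_{22}^{-1}M_{21}$ is smooth. If $S(M)=0$, then $M$ is positive semidefinite with kernel $\{(v,-M_{22}^{-1}M_{21}v):v\in V\}$. We have $S(H_0)=0$, and the derivative of $\cB\ni\Lambda\mapsto S(H_0+\Lambda)$ at zero is the restriction of the form $\Lambda$ to $V$. As this map is onto, the implicit function theorem solves $S(A+\Lambda)=0$ for $\Lambda$ as a smooth function of~$A$.
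\end{proof}

A saturated subspace has dimension at most $m_0$. The following converse is proved in Appendix~\ref{se:appendix}.

\begin{lemma}[Saturated subspaces]\label{le:saturated}
Let $N\ge6$ or $d=1$, and let $1\le m\le m_0$. The saturated subspaces are open and dense among the $m$-dimensional subspaces of $\R^n$.
\end{lemma}

\subsection{Shadows}

Our competitors will first be constructed with slightly wrong marginals and then corrected as follows.

\begin{lemma}[Shadow bounds]\label{le:shadow}
Let $\mu_i,\tilde\mu_i,\nu_i$ be compactly supported probabilities on $\R^d$ and let $\tilde\pi\in\Pi(\tilde\mu_1,\dots,\tilde\mu_N)$. There is $\pi\in\Pi(\mu_1,\dots,\mu_N)$ with
\[
  W_2(\pi,\tilde\pi)^2\le\sum_{i=1}^NW_2(\mu_i,\tilde\mu_i)^2,\qquad
  \KL(\pi,\otimes_i\mu_i)\le\KL(\tilde\pi,\otimes_i\nu_i).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the shadow of $\tilde\pi$ \cite[Lemma~3.2]{EN22}: move the coordinates independently, each with the kernel of a $W_2$-optimal coupling of $\tilde\mu_i$ and $\mu_i$. This gives the first bound. The data processing inequality gives $\KL(\pi,\otimes_i\mu_i)\le\KL(\tilde\pi,\otimes_i\tilde\mu_i)$, and $\KL(\tilde\pi,\otimes_i\nu_i)=\KL(\tilde\pi,\otimes_i\tilde\mu_i)+\sum_i\KL(\tilde\mu_i,\nu_i)$.
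\end{proof}

We also use that any probability density $p$ on $[0,1]^d$ satisfies
\begin{equation}\label{eq:peyre}
  W_2\big(p\,dy,\Unif([0,1]^d)\big)\le C_d\|p-1\|_{L^2}.
\end{equation}
This follows from the bound $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ of \cite{Peyre} and the Poincar\'e inequality on the cube.

\section{Main Results}\label{se:main}

\begin{theorem}[Square-root law]\label{thm:main}
Let $3\le\ell\le\infty$.
\begin{itemize}
\item[(i)] For every $c$ in an open and dense subset of $C^\ell(X)$ and all marginals with bounded densities,
\[
  \frac{(N-1)d}{2}-d\sqrt N\le\underline\beta\le\overline\beta\le\frac{(N-1)d}{2}.
\]
\item[(ii)] Let $N\ge6$, or let $d=1$ and $N\ge3$. For every $c$ in a nonempty open subset of $C^\ell(X)$, there are marginals with bounded densities such that the optimal plan is unique and given by a Lipschitz map, and
\[
  \overline\beta\le\frac{(N-1)d}{2}-\frac{d\sqrt N}{144}.
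\]
\end{itemize}
\end{theorem}

Part~(i) is proved in this section, in the more precise form of Theorem~\ref{thm:generic}. Part~(ii) is proved in Section~\ref{se:sharp}.

\subsection{Rate under a Rank Condition}

For $c\in C^2(X)$, define
\[
  \kappa(c):=\min\{\rank H:\ H\text{ is a completion of }D^2c(x)\text{ for some }x\in X\}.
\]
This number does not involve the marginals. The next result requires no regularity of the potentials.

\begin{proposition}\label{pr:rank}
Let $c\in C^2(X)$, let $\kappa$ be an integer with $1\le\kappa\le\kappa(c)$, and let the $\mu_i$ be absolutely continuous.
\begin{itemize}
\item[(i)] We have $\underline\beta\ge\kappa/2$.
\item[(ii)] For $f(x)=\frac1\rho(x^\rho-1)$ with $\rho>1$, there is $K>0$ such that for small $\eps$,
\[
  \OT_{f,\eps}-\OT\ge K\eps^{\frac{1}{(\rho-1)\kappa/2+1}}.
\]
\item[(iii)] Every optimal plan is concentrated on countably many $C^1$ submanifolds of dimension $n-\kappa$.
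\end{itemize}
\end{proposition}

\begin{remark}[Comparison with signatures]\label{rk:signature}
A partition of $\{1,\dots,N\}$ into two sets splits a vector as $v=v_++v_-$ and defines the form $v\mapsto2v_+^\top D^2c(x)v_-$. The bounds of \cite{NP,Pass} use, in place of $\kappa$, the number of positive eigenvalues of a convex combination of these forms. If $H$ is a completion of $D^2c(x)$ and $Hv=0$, then
\[
  v_+^\top D^2c(x)v_-=v_+^\top Hv_-=-v_+^\top Hv_+\le0.
\]
Hence that number is at most $\rank H$, and the coefficient in~(i) is at least the one in \cite{NP}. (On the other hand, \cite{NP} has a remainder $O(\eps)$.) The form of a single partition has at most $d\lfloor N/2\rfloor$ positive eigenvalues, so for large $N$ it yields at most about half of the coefficient in \eqref{eq:upper}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{pr:rank}]
Fix $0<\eta\le1/(2N+2)$.

\step{Step 1.} By Alexandrov's theorem, $u_i$ has a second-order Taylor expansion almost everywhere. Moreover, a convex function agrees with some $C^2$ function outside a set of arbitrarily small measure \cite{Alberti94}, so the same holds for $u_i$. The two expansions agree at almost every density point of the coincidence set. We can thus find compact sets $G_i\subset(0,1)^d$ with $\mu_i(G_i)\ge1-\eta$, functions $v_i\in C^2(\R^d)$ and a constant $C$ such that:
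\begin{itemize}
\item[(a)] the density of $\mu_i$ is at most $C$ on $G_i$;
\item[(b)] $u_i$ and $v_i$ have the same second-order expansion at each point of $G_i$;
\item[(c)] $u_i(y)\ge u_i(x)+\nabla v_i(x)\cdot(y-x)-C|y-x|^2$ for $x\in G_i$, $y\in[0,1]^d$.
\end{itemize}
Indeed, (c) holds with some finite constant at every point where (b) holds, and we discard the points where that constant is large.

\step{Step 2.} Let $G:=G_1\times\dots\times G_N$ and $A_t:=G\cap\{\hat c\le t\}$. We claim that
\begin{equation}\label{eq:sublevel}
  P(A_t)\le Ct^{\kappa/2}\qquad\text{for small }t>0,
\end{equation}
where $C$ may change from line to line. Consider the $C^1$ map $F(x):=\nabla c(x)-(\nabla v_i(x_i))_{i}$. For $x\in A_t$ and $y\in X$, property~(c) yields
\[
  0\le\hat c(y)\le t+F(x)\cdot(y-x)+C|y-x|^2.
\]
As $G$ is a compact subset of the interior of $X$, we may take $y$ at distance $\sqrt t$ from $x$ in the direction of $-F(x)$. Hence $|F|\le C\sqrt t$ on $A_t$.

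Each $x\in A_0$ is an interior minimum of $\hat c$. By~(b), the matrix $DF(x)=D^2c(x)-\diag(D^2v_i(x_i))$ is then a completion of $D^2c(x)$, so its rank is at least~$\kappa$. By the inverse function theorem, $\kappa$ components of $F$ and $n-\kappa$ coordinate functions form a bi-Lipschitz $C^1$ chart on a neighborhood of $x$. In that neighborhood, $\{|F|\le C\sqrt t\}$ has volume $O(t^{\kappa/2})$ and $\{F=0\}$ lies in a $C^1$ submanifold of dimension $n-\kappa$. By compactness, finitely many such neighborhoods cover $A_0$, and then also $A_t$ for small $t$. With~(a), this proves \eqref{eq:sublevel}. Any optimal plan gives mass at least $1-N\eta$ to $A_0$, so letting $\eta\to0$ along a sequence proves~(iii).

\step{Step 3.} By Markov's inequality, every coupling $\pi$ satisfies
\begin{equation}\label{eq:alternative}
  \int\hat c\,d\pi\ge\eta t\qquad\text{or}\qquad\pi(A_t)\ge1-(N+1)\eta.
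\end{equation}
For~(i), take $t=\eps\log^2(1/\eps)$. In the first case, the transport term is of larger order than $\eps\log(1/\eps)$. In the second, we combine \eqref{eq:sublevel} with
\[
  \KL(\pi,P)\ge\pi(A_t)\log(1/P(A_t))-\log2.
\]
In view of \eqref{eq:gap}, we obtain $\underline\beta\ge(1-(N+1)\eta)\kappa/2$, and we let $\eta\to0$.

For~(ii), take $t=\eps^{1/((\rho-1)\kappa/2+1)}$. H\"older's inequality gives $\rho D_f(\pi,P)+1\ge\pi(A_t)^\rho P(A_t)^{1-\rho}$. In the second case of \eqref{eq:alternative}, it follows that $\eps D_f(\pi,P)\ge t/C-\eps$. Since $\eps=o(t)$, both cases give the claim.
\end{proof}

\subsection{Rate for Generic Costs}

For $A\in\cS$, we write $c_A(x):=\frac12x^\top Ax$.

\begin{theorem}\label{thm:generic}
\leavevmode
\begin{itemize}
\item[(i)] For all $A$ outside a closed Lebesgue nullset of $\cS$, we have $\kappa(c_A)\ge n-m_0$.
\item[(ii)] There is an open set $\cO\subset C^2(X)$ on which $\kappa(c)\ge n-m_1$, such that for any $c\in C^3(X)$, we have $c+c_A\in\cO$ for almost every $A\in\cS$.
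\end{itemize}
For these costs and all absolutely continuous marginals, $\underline\beta\ge(Nd-m)/2$ and every optimal plan is concentrated on a set of Hausdorff dimension at most~$m$. Here $m=m_0$ in~(i) and $m=m_1$ in~(ii).
\end{theorem}

The perturbation $c_A$ consists of pair interactions, so (ii) also holds generically among costs of the form $\sum_{i<j}c_{ij}(x_i,x_j)$.

\begin{example}
For $d=3$ and $N=100$ we have $m_1=41$. A generic smooth cost thus satisfies $129.5\le\underline\beta\le\overline\beta\le148.5$ for all bounded densities, whereas the signature of a single partition gives at best $\underline\beta\ge75$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The matrices $H\in\cS$ with $\dim\ker H\ge m$ form an algebraic set of codimension $m(m+1)/2$, which is empty if $m>n$. Let $\Sigma_m$ be the closure of
\[
  \{H+\Lambda:\ H\in\cS,\ \dim\ker H\ge m,\ \Lambda\in\cB\}.
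\]
Linear images and closures of semialgebraic sets are semialgebraic and have no larger dimension \cite[Sections~2.2 and~2.8]{BCR}. Hence $\Sigma_m$ is a finite union of manifolds whose codimension in $\cS$ is at least
\[
  \frac{m(m+1)-Nd(d+1)}{2}.
\]
If $A\notin\Sigma_{m+1}$, then all completions of $A$ have rank at least $n-m$. The set $\Sigma_{m_0+1}$ has positive codimension, which proves~(i).

For~(ii), let $\cO$ consist of all $c$ with $D^2c(X)\cap\Sigma_{m_1+1}=\emptyset$. It is open because $X$ is compact. Given $c\in C^3(X)$, the set of $A$ with $c+c_A\notin\cO$ is the image of $\Sigma_{m_1+1}\times X$ under the Lipschitz map $(M,x)\mapsto M-D^2c(x)$. As $\Sigma_{m_1+1}$ has codimension larger than $Nd=\dim X$, this image is a nullset. The last assertion follows from Proposition~\ref{pr:rank} if $m<n$ and is trivial otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
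The set $\cO\cap C^\ell(X)$ is open and dense in $C^\ell(X)$. The bounds follow from Theorem~\ref{thm:generic}, \eqref{eq:sizes} and \eqref{eq:upper}.
\end{proof}

\section{Sharpness}\label{se:sharp}

\subsection{Quadratic Costs}

For quadratic costs, both conclusions of Theorem~\ref{thm:generic} are exact.

\begin{proposition}[Sharpness of Theorem~\ref{thm:generic}\,(i)]\label{pr:quadratic}
Let $N\ge6$ or $d=1$. For every $A$ in a nonempty open subset of $\cS$, there are marginals with bounded densities such that the cost $c_A$ has
\[
  \underline\beta=\overline\beta=\frac{Nd-m_0}{2}
\]
and the uniform distribution on an $m_0$-dimensional ball is an optimal plan.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:saturated}, there is a saturated subspace of dimension $m_0$ that projects onto each of the $N$ factors $\R^d$. Apply Lemma~\ref{le:persist} to a positive semidefinite matrix with this kernel. We obtain a nonempty open set of matrices $A$ having a completion $H$ whose kernel $V$ has dimension $m_0$ and projects onto each factor. After removing a closed nullset, Theorem~\ref{thm:generic} gives $\underline\beta\ge(n-m_0)/2$.

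Let $x^0$ be the center of $X$ and $\pi^*$ the uniform distribution on the ball of radius $1/4$ around $x^0$ in $x^0+V$. Its marginals $\mu_i$ have bounded densities. Up to a sum of functions of the single variables $x_i$, the cost equals
\[
  \tfrac12(x-x^0)^\top H(x-x^0)\in\big[0,\,C\dist(x,x^0+V)^2\big].
\]
Hence $\pi^*$ is optimal. Let $\tilde\pi$ be the convolution of $\pi^*$ with the uniform distribution on the ball of radius $\sqrt\eps$ in $V^\perp$. For small $\eps$, Lemma~\ref{le:shadow} with $\nu_i=\Unif([0,1]^d)$ yields $\pi\in\Pi(\mu_1,\dots,\mu_N)$ with
\[
  \int\dist(x,x^0+V)^2\,d\pi\le C\eps,\qquad\KL(\pi,P)\le\frac{n-m_0}{2}\log(1/\eps)+C.
\]
This shows $\overline\beta\le(n-m_0)/2$.
\end{proof}

\begin{remark}\label{rk:harmonic}
For $c(x)=|x_1+\dots+x_N|^2$, the same construction with $V=\{\sum_ix_i=0\}$ gives marginals with $\overline\beta\le d/2$. As the off-diagonal blocks of $D^2c$ are invertible, $\kappa(c)\ge d$ and thus $\underline\beta=\overline\beta=d/2$.
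\end{remark}

\subsection{Smooth Costs}

For a general cost, we need a little more structure on the kernel.

\begin{definition}\label{de:regular}
Let $2\le k<N$. A subspace $V\subset\R^n$ is \emph{$k$-regular} if it is saturated and has the form
\[
  V=\Big\{x:\ x_i=\sum_{a=1}^kJ_{ia}x_a\ \text{ for }k<i\le N\Big\},\qquad J_{ia}\in\R^{d\times d},
\]
where $J_{N1},\dots,J_{Nk}$ are invertible and so are all the matrices
\[
  L_a:=(kJ_{Na})^{-1}\quad(a\le k),\qquad L_i:=\sum_{a=1}^kJ_{ia}L_a\quad(i>k).
\]
\end{definition}

Apart from saturation, these conditions hold on an open and dense set of $kd$-dimensional subspaces.

\begin{theorem}\label{thm:sharp}
Let $c\in C^3(X)$. Suppose that at an interior point $x^0$, the Hessian $D^2c(x^0)$ has a completion with $k$-regular kernel. Then there are marginals with bounded densities such that the optimal plan is unique and given by a Lipschitz map, and
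\[
  \OT_\eps-\OT\le\left(\frac{(N-1)d}{2}-\frac{(k-1)d}{48}\right)\eps\log\left(\frac1\eps\right)+O(\eps).
\]
\end{theorem}

Before giving the construction, we record two consequences.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii)]
Let $k:=\lfloor m_0/d\rfloor$. Then $2\le k<N$ and $k\ge\lfloor\sqrt N\rfloor$, so that $k-1\ge\max\{1,\sqrt N-2\}\ge\sqrt N/3$. By Lemma~\ref{le:saturated}, a $k$-regular subspace exists, and hence some quadratic cost satisfies the hypothesis of Theorem~\ref{thm:sharp}. By Lemma~\ref{le:persist}, that hypothesis is an open condition on~$c$.
\end{proof}

\begin{example}[Three marginals on the line]
Let $N=3$, $d=1$ and $c\in C^3(X)$, and consider $\tau:=\partial_{12}c\,\partial_{13}c\,\partial_{23}c$. If $\tau<0$ on $X$, no completion has the form $vv^\top$. Thus $\kappa(c)\ge2$ and $\underline\beta=\overline\beta=1$ for all bounded densities, in agreement with \cite{NP}. If $\tau>0$ at some interior point, there is a completion $vv^\top$ with $v_1v_2v_3\ne0$. Its kernel $v^\perp$ is $2$-regular, since the squares of three pairwise independent linear forms span the quadratic forms on a plane. Hence $\overline\beta\le47/48$ for some bounded densities. For costs with nonvanishing mixed derivatives, the sign condition $\tau<0$ is therefore necessary and sufficient for \eqref{eq:upper} to be sharp for all bounded densities.
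\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The construction starts from a small length $r_0>0$. Constants denoted $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $r_0$, on $\eps$ or on the generation $j$ below.

\step{Step 1: Local model.} By Lemma~\ref{le:persist}, for $x$ in a small closed ball around $x^0$ we can write
\[
  D^2c(x)=H(x)+\Lambda(x),\qquad\Lambda(x)\in\cB,
\]
where $H(x)$ is a completion with $k$-regular kernel. Let $L(x)=\diag(L_i(x))$ be given by Definition~\ref{de:regular}. As $c\in C^3$, the maps $H,\Lambda,L,L^{-1}$ are Lipschitz. Define
\[
  W_x:=L(x)^{-1}\ker H(x),\qquad\cH_x(z):=\tfrac12(L(x)z)^\top H(x)L(x)z,
\]
so that $\cH_x(z)\asymp\dist(z,W_x)^2$. For $q\in\R^d$, write $\bar q:=(q,\dots,q)\in\R^n$. By the choice of $L$, the space $W_x$ contains the diagonal $\Delta:=\{\bar q:q\in\R^d\}$, its elements are linear functions of their first $k$ blocks, and
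\begin{equation}\label{eq:mean}
  w_N=\frac{w_1+\dots+w_k}{k},\qquad w\in W_x.
\end{equation}
Let $\theta_i:=1/k$ for $i\le k$, let $\theta_N:=-1$, and let $\theta_i:=0$ otherwise. The form $\Theta(z):=\sum_i\theta_i|z_i|^2$ vanishes on $\Delta$, and \eqref{eq:mean} yields
\begin{equation}\label{eq:variance}
  \Theta(w)=\frac1k\sum_{a=1}^k|w_a-w_N|^2\ge\frac1C\dist(w,\Delta)^2,\qquad w\in W_x.
\end{equation}
It also follows from \eqref{eq:mean} that $\nabla\Theta(\bar q)=(2\theta_iq)_i$ is orthogonal to $W_x$.

\step{Step 2: Cells.} For $j\ge0$, define recursively
\[
  s_j:=r_j^{1/2},\qquad g_j:=r_j^{6/5},\qquad b_j:=\lceil r_j^{-1/10}\rceil,\qquad r_{j+1}:=\frac{r_j}{b_j}-g_j\asymp r_j^{11/10},
\]
and let $Q_j:=[-r_j/2,r_j/2]^d$. A \emph{cell} of generation $j$ with center $x$ is the set
\[
  B=B_1\times\dots\times B_N,\qquad B_i:=x_i+L_i(x)Q_j.
\]
We call $B_i$ its $i$-th \emph{side}, and we call $z$ the \emph{coordinates} in $B$ of the point $x+L(x)z$. Generation $0$ consists of one cell with center $x^0$.

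A cell $B$ of generation $j$ with center $x$ has $b_j^d$ children, defined as follows. Divide $Q_j$ into $b_j^d$ congruent subcubes and let $T_j$ be the set of their centers. For $q\in T_j$, let $e^q\in W_x^\perp$ solve the linear equation
\begin{equation}\label{eq:shift}
  \nabla\cH_x(e^q)=-s_j\nabla\Theta(\bar q).
\end{equation}
By Step~1, the solution exists and $|e^q|\le Cs_jr_j=Cr_j^{3/2}$. The child $B^q$ is the cell of generation $j+1$ with center $x^q:=x+L(x)(\bar q+e^q)$.

Since $L(x^q)=L(x)+O(r_j)$, a point of $B_i^q$ with coordinate $z_i'$ in $B^q$ has coordinate
\begin{equation}\label{eq:child}
  z_i=q+z_i'+O(r_j^{3/2})
\end{equation}
in $B$. For small $r_0$, the error is at most $g_j/4$. In the coordinates of $B$, the side $B_i^q$ therefore lies in the subcube centered at $q$, at distance at least $g_j/4$ from its boundary. In particular, the cells are nested, they stay in the ball of Step~1, and the $i$-th sides of distinct cells of one generation are disjoint. Taking unions over the cells of generation $j$, we define
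\[
  F_i:=\bigcap_{j\ge0}\bigcup_BB_i,\qquad F:=F_1\times\dots\times F_N,\qquad\Gamma:=\bigcap_{j\ge0}\bigcup_BB.
\]

\step{Step 3: Potentials.} We construct continuous functions $u_i$ on $F_i$ such that $E(y):=c(y)-\sum_iu_i(y_i)$ satisfies
\begin{equation}\label{eq:contact}
  E=0\ \text{ on }\Gamma,\qquad E>0\ \text{ on }F\setminus\Gamma.
\end{equation}
On the $i$-th side of a cell of generation $j$ with center $x$, at the point $y_i$ with coordinate $z_i$, set
\[
  u_i^j(y_i):=\alpha_i+\nabla_{x_i}c(x)\cdot(y_i-x_i)+\tfrac12(y_i-x_i)^\top\Lambda_i(x)(y_i-x_i)-s_j\theta_i|z_i|^2,
\]
and let $E_j(y):=c(y)-\sum_iu_i^j(y_i)$. The constants are $\alpha_i:=c(x^0)/N$ for the initial cell and $\alpha_i:=u_i^j(x_i^q)+E_j(x^q)/N$ for the child $B^q$ of a cell of generation~$j$. Thus $\sum_i\alpha_i$ is always the cost at the center. By Taylor's formula, in a cell of generation $j$ we have
\begin{equation}\label{eq:model}
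  E_j(y)=\cH_x(z)+s_j\Theta(z)+O(r_j^3),
\end{equation}
and the remainder has gradient $O(r_j^2)$. Using \eqref{eq:shift}, $\bar q\in W_x$, $\Theta(\bar q)=0$ and $s_j^2=r_j$, we deduce
\[
  E_j(x^q)=O(r_j^3),\qquad\nabla E_j(x^q)=O(r_j^2).
\]

On $B_i^q$, the difference $u_i^{j+1}-u_i^j$ is a quadratic polynomial. At $x_i^q$, it has value $E_j(x^q)/N$ and gradient $\nabla_{x_i}E_j(x^q)$. As $\Lambda$ is Lipschitz, its second-order part equals
\[
  s_j\theta_i|z_i-q-e_i^q|^2-s_{j+1}\theta_i|z_i'|^2+O(r_j^3).
\]
Both vectors inside the norms equal $z_i-q+O(r_j^{3/2})$, and $q$ is the point of $T_j$ nearest to $z_i$. Therefore
\begin{equation}\label{eq:increment}
  u_i^{j+1}(y_i)-u_i^j(y_i)=(s_j-s_{j+1})\theta_i\dist(z_i,T_j)^2+O(r_j^3).
\end{equation}
The right-hand side is $O(s_jr_{j+1}^2+r_j^3)=O(r_j^{2.7})$. Hence $u_i^j$ converges uniformly on $F_i$ to a continuous function $u_i$, and
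\begin{equation}\label{eq:tail}
  |E-E_j|\le Cr_j^{2.7}\quad\text{on }F.
\end{equation}
On $\Gamma$, we have $E_j=O(r_j^2)$ by \eqref{eq:model}, and so $E=0$.

Let $y\in F\setminus\Gamma$. Let $j$ be the last generation in which some cell contains $y$, let $x$ be the center of that cell and $z$ the coordinates of~$y$. The function
\[
  \psi(\zeta):=|\zeta|^2-\dist(\zeta,T_j)^2=\max_{q\in T_j}\,(2q\cdot\zeta-|q|^2),\qquad\zeta\in\R^d,
\]
is convex and $Cr_j$-Lipschitz. By \eqref{eq:model} and \eqref{eq:increment},
\begin{gather*}
  E_{j+1}(y)=\cH_x(z)+\Phi(z)+O(r_j^3),\\
  \text{where}\quad\Phi(z):=s_{j+1}\Theta(z)+(s_j-s_{j+1})\sum_i\theta_i\psi(z_i).
\end{gather*}
Let $w$ be the orthogonal projection of $z$ onto $W_x$. By \eqref{eq:mean} and Jensen's inequality, $\sum_i\theta_i\psi(w_i)\ge0$. Moreover, $|\Phi(z)-\Phi(w)|\le Cs_jr_j|z-w|$. Using \eqref{eq:variance} and then Young's inequality, we obtain
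\begin{align*}
  E_{j+1}(y)&\ge\frac{|z-w|^2}{C}-Cr_j^{3/2}|z-w|+\frac{s_{j+1}}{C}\dist(w,\Delta)^2-Cr_j^3\\
  &\ge\frac{s_{j+1}}{C}\dist(z,\Delta)^2-Cr_j^3.
\end{align*}
By the choice of $j$, two of the $y_i$ lie in sides of different children, so that $\dist(z,\Delta)\ge g_j/4$. Now $s_{j+1}g_j^2\asymp r_j^{2.95}$ and $r_{j+1}^{2.7}\asymp r_j^{2.97}$. Hence \eqref{eq:tail} gives
\[
  E(y)\ge C^{-1}r_j^{2.95}-Cr_j^3-Cr_j^{2.97}>0
\]
for small $r_0$. This proves \eqref{eq:contact}. For later use, note that \eqref{eq:model}, \eqref{eq:tail} and $s_jr_j^2\le g_j^2$ also yield, for any cell $B$ of generation $j$,
\begin{equation}\label{eq:flat}
  E(y)\le C\dist(z,W_x)^2+Cg_j^2,\qquad y\in F\cap B.
\end{equation}

\step{Step 4: Marginals.} Let $M_j:=\prod_{l<j}b_l^d$ be the number of cells of generation~$j$. Let $\pi^*$ be the probability on $\Gamma$ giving mass $1/M_j$ to each of them, for all $j$, and let $\mu_i$ be its marginals. Then $\mu_i$ is the weak limit of $\mu_i^j:=M_j^{-1}\sum_B\Unif(B_i)$. As $b_lg_l/r_l\le2r_l^{1/10}$, for small $r_0$ we have
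\begin{equation}\label{eq:volume}
  M_jr_j^d=r_0^d\prod_{l<j}\Big(1-\frac{b_lg_l}{r_l}\Big)^d\in[r_0^d/2,\,1].
\end{equation}
Since the sides are disjoint, the densities of $\mu_i^j$ are bounded uniformly in $j$. Thus $\mu_i$ has a bounded density.

By \eqref{eq:child}, we can transform $\mu_i^l$ into $\mu_i^{l+1}$ by moving each point a distance at most $Cg_l$ within its side. Given a cell $B$ of generation $j$, let $\mu_i^B$ be $\mu_i$ conditioned on $B_i$ and expressed in the coordinates of $B$. Summing over $l\ge j$, we get
\begin{equation}\label{eq:almostUniform}
  W_2\big(\mu_i^B,\Unif(Q_j)\big)\le Cg_j.
\end{equation}

Every coupling of the $\mu_i$ is concentrated on $F$. By \eqref{eq:contact}, the optimal plans are exactly the couplings concentrated on $\Gamma$, and $\int c\,d\pi-\OT=\int E\,d\pi$ for all couplings~$\pi$. Next, iterating \eqref{eq:child} shows that the coordinates of a point of $\Gamma$ in its cell of generation $j$ satisfy $z_i-z_1=O(r_j^{3/2})$. Two distinct points of $\Gamma$ lie in different children of some cell, where their coordinates $z,\tilde z$ satisfy $|z_1-\tilde z_1|\ge g_j/2$. Hence $|z_i-\tilde z_i|\le2|z_1-\tilde z_1|$ for all $i$. It follows that $\Gamma$ is the graph of a Lipschitz map on $F_1$, and that $\pi^*$ is the only optimal plan.

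\step{Step 5: A competitor.} From now on, $r_0$ is fixed and $\eps$ is small. Let $\delta:=\sqrt\eps$ and choose $j$ with $r_{j+1}<\delta^{11/12}\le r_j$. Then $r_j\le C\delta^{5/6}$, and hence $g_j\le C\delta$. Choose $R\in[\delta^{11/12},2\delta^{11/12}]$ such that $r_j/R$ is an integer, and set
\[
  h:=(\delta/R)^{1/2}\le\eps^{1/48},\qquad m:=kd.
\]
We shall spread mass over distance $Rh^2=\delta$ across $W_x$, and over the larger distance $Rh$ within $W_x$.

Fix a cell $B$ of generation $j$ with center $x$. Let $U,\xi,\xi'$ be independent and uniformly distributed on $[0,1]^d$, on the unit ball of $W_x\cap\Delta^\perp$ and on the unit ball of $W_x^\perp$, respectively. With $\chi(t):=\prod_{a=1}^dt_a(1-t_a)$, define
\[
  Y:=\bar U+\chi(U)(h\xi+h^2\xi').
\]
Extend $\chi$ by zero outside $[0,1]^d$. For small $v\in\R^d$, the map $\phi_v(t):=t+\chi(t)v$ is a bi-Lipschitz bijection of $\R^d$ that fixes the complement of the cube, so it maps the cube onto itself. Thus $Y$ takes values in $[0,1]^n$. The density of $\phi_v(U)$ is
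\[
  \big(1+v\cdot\nabla\chi(\phi_v^{-1}(t))\big)^{-1}=1-v\cdot\nabla\chi(t)+O(|v|^2).
\]
Averaging over the centered vector $v=h\xi_i+h^2\xi_i'$, we see that $Y_i$ has density $1+O(h^2)$. By \eqref{eq:peyre}, its law is within $W_2$-distance $Ch^2$ of $\Unif([0,1]^d)$.

The three summands of $Y$ lie in orthogonal subspaces of dimensions $d$, $m-d$ and $n-m$. Hence the density $p$ of $Y$ satisfies
\[
  p(Y)=C\,(h\chi(U))^{-(m-d)}(h^2\chi(U))^{-(n-m)}.
\]
As $\log\chi$ is integrable on the cube, it follows that
\begin{equation}\label{eq:entropyY}
  \int p\log p\le\big(2(n-d)-(m-d)\big)\log(1/h)+C.
\end{equation}

Divide $Q_j$ into $(r_j/R)^d$ cubes $q+R[0,1]^d$. Let $\tilde\pi^B$ be the law of $\bar q+RY$, where the cube is chosen uniformly and independently of $Y$. Then $\dist(z,W_x)\le\delta$ holds $\tilde\pi^B$-a.s. By the above and \eqref{eq:almostUniform}, the $i$-th marginal of $\tilde\pi^B$ is within $W_2$-distance $C(Rh^2+g_j)\le C\delta$ of $\mu_i^B$. Lemma~\ref{le:shadow} with $\nu_i=\Unif(Q_j)$ gives $\pi^B\in\Pi(\mu_1^B,\dots,\mu_N^B)$ with
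\begin{gather*}
  \int\dist(z,W_x)^2\,d\pi^B\le C\delta^2,\\
  \KL(\pi^B,\otimes_i\mu_i^B)\le(n-d)\log(r_j/R)+\int p\log p.
\end{gather*}
Map each $\pi^B$ back to its cell and let $\pi\in\Pi(\mu_1,\dots,\mu_N)$ be the average over the $M_j$ cells. By \eqref{eq:flat},
\[
  \int c\,d\pi-\OT=\int E\,d\pi\le C\eps.
\]
Each cell has $\pi$-mass $M_j^{-1}$ and $P$-mass $M_j^{-N}$. Using \eqref{eq:volume}, \eqref{eq:entropyY} and $Rh^2=\delta$, we conclude that
\begin{align*}
  \KL(\pi,P)&\le(N-1)\log M_j+(n-d)\log(r_j/R)+\int p\log p\\
  &\le(n-d)\log(1/\delta)-(m-d)\log(1/h)+C\\
  &\le\Big(\frac{n-d}{2}-\frac{m-d}{48}\Big)\log(1/\eps)+C.
\end{align*}
The last two displays prove the theorem.
\end{proof}

\begin{remark}[What remains open]
Theorem~\ref{thm:main} identifies the order of the loss for smooth costs, but not the optimal constant, and we have not optimized the exponents in the construction. The marginals in Theorem~\ref{thm:sharp} depend on the cost and are supported on Cantor sets. We do not know whether a loss of order $d\sqrt N$ can occur on an open set of costs if the densities are required to be smooth.
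\end{remark}

\appendix
\section{Appendix}\label{se:appendix}

Lemma~\ref{le:saturated} amounts to saying that no quadric contains $N$ generic subspaces of dimension $d$. Questions of this type are studied in \cite{CCG}. We include a direct argument for the case needed here.

\begin{proof}[Proof of Lemma~\ref{le:saturated}]
Write an $m$-dimensional subspace as the range of an $n\times m$ matrix $T$ with row blocks $T_i\in\R^{d\times m}$. It is saturated if and only if $\Lambda\mapsto\sum_iT_i^\top\Lambda_iT_i$ maps $\cB$ onto the symmetric $m\times m$ matrices. This means that one of finitely many polynomials in $T$ is nonzero. It therefore suffices to find a single $T$ for which the map is onto, and we may work over~$\mathbb C$. As columns can be deleted, we may also assume $m=m_0$. If $d=1$, the claim follows because matrices of rank one span the symmetric matrices and $N\ge m(m+1)/2$.

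Let $N\ge6$. Then $m\ge2d+1$, since $(2d+1)(2d+2)\le6d(d+1)$. By duality, surjectivity fails if and only if there is a symmetric $Q\ne0$ with $T_iQT_i^\top=0$ for all $i$. The symmetric matrices of rank $r$ form a variety of dimension
\[
  \gamma(r):=\frac{r(2m+1-r)}{2}\le\frac{m(m+1)}{2}.
\]
Fix such a $Q$, in a basis where $Q=\diag(I_r,0)$. The equation $T_iQT_i^\top=0$ says that the first $r$ columns of $T_i$ form a matrix with isotropic row space, of some dimension $s\le\min\{d,r/2\}$. The isotropic $s$-dimensional subspaces of $\mathbb C^r$ form a variety of dimension $s(r-s)-s(s+1)/2$, and the matrices with a given row space depend on $ds$ parameters. Hence these $T_i$ form a set of codimension
\[
  e(s,r):=(d-s)(r-s)+\frac{s(s+1)}{2}.
\]

We claim that $Ne(s,r)\ge\gamma(r)$. If $r\ge2d$, then $e(s,r)\ge(d-s)d+s(s+1)/2\ge d(d+1)/2$, and the claim follows from the definition of $m_0$. If $r<2d$, then $e(\cdot,r)$ is nonincreasing on $[0,r/2]$, so that $e(s,r)\ge r(4d+2-r)/8$. As $Nd(d+1)\ge m(m+1)$, it suffices to check that
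\[
  \frac{m(m+1)}{2d(2d+2)}\ge\frac{2m+1-r}{4d+2-r}.
\]
The right-hand side increases in $r$ because $m\ge2d+1$. At $r=2d$, the inequality reads $(m-2d)(m+1-2d)\ge0$, which is true.

Consequently, for each $r$, the pairs $(\mathbb CQ,T)$ with $\rank Q=r$ and $T_iQT_i^\top=0$ for all $i$ form a set of dimension at most
\[
  \gamma(r)-1+nm-N\min_se(s,r)<nm.
\]
Their projections cannot cover the space $\mathbb C^{n\times m}$ of all~$T$.
\end{proof}

\end{document}
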